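# Bandits Under an Unknown Influence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what it costs a recommender not to know the social network that shapes its users' interests. In the model of Maniu, Ioannidis and Cautis, $n$ users with $d$-dimensional profiles rate items for $T$ rounds, while their profiles evolve over a known network. We prove that, when the network is unknown, the minimax regret is $(nd+n^{5/4}d^{3/4})\sqrt T$ up to logarithms, once $T$ exceeds a polynomial in $n$ and $d$. More precisely, the regret grows as the square root of the length of the cycles along which influence travels, and saturates at length $\sqrt{n/d}$. Unknown undirected networks therefore cost only logarithmic factors. We attain the optimal rate in polynomial time below the saturation length. We also attain it in polynomial time on every network if the catalog is a ball, some item appeals to all users, and the overall strength of influence is known.

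## 1 Introduction

People adopt the tastes of their friends, so a recommender that learns from ratings follows a moving target. Maniu, Ioannidis and Cautis [1] formulated this as a linear bandit problem, in which each user repeatedly averages an inherent profile with the profiles of her neighbors. They obtained regret $\tilde O(n^2d\sqrt T)$ for LinREL, and $\tilde O(n^{5/2}d^{3/2}\sqrt T)$ for its tractable variant. Their algorithms are given all the influence weights, which a platform can rarely observe.

Without the weights, there are two standard approaches. Treating influence as arbitrary drift of bounded variation gives regret of order $T^{2/3}$ per user [7, 8]. Treating it as $n^2$ extra parameters suggests total regret $n^{3/2}\sqrt{dT}$ when $d\le n$. Neither is the right answer. Our contributions are as follows.

- We show that the minimax regret over unknown networks is $\tilde\Theta\big((nd+n^{5/4}d^{3/4})\sqrt T\big)$. Relative to $n$ static users, the price of unknown influence is thus $\max\{1,n/d\}^{1/4}$.
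- If influence circulates along cycles of length at most $m\le\sqrt{n/d}$, the minimax regret is $\tilde\Theta(nd\sqrt{mT})$, attained in polynomial time. On undirected networks we obtain the optimal rate $\tilde O(nd\sqrt T)$. This improves on [1] without using the network.
- For arbitrary directed networks and the unit-ball catalog, we attain the optimal rate in polynomial time, under the two conditions in the abstract. The lower bound persists under these conditions.

The exponent has a simple source. A directed ring of $q$ users sustains about $q$ oscillations, and $q$ differently tuned rings produce $q$ independent signals. Half of the population can thus generate about $\sqrt{n/d}$ signals in each coordinate, and every other user can follow her own unknown mixture of them. Our upper bounds show that no network is substantially harder than this one.

Sec. 2 reviews earlier work, and Sec. 3 gives the model, the main theorem and our tools. Secs. 4–6 present the algorithms, and Sec. 7 the lower bounds. The regret proofs are in the appendices.

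## 2 Related Work

The dynamics are those of Friedkin and Johnsen [2], used for recommendation by Lu et al. [3] and for bandits in [1]. Other networked bandits share information between static users over a known graph [4, 5]. Xing et al. [6] use bandit algorithms to identify a network and its opinion dynamics, which is a different objective from ours. For bandits with latent linear dynamics, see [9] and its references. In online prediction, bounds nearly free of the hidden dimension are known for symmetric systems [10] and, under spectral conditions, for asymmetric ones [11]. We know of no earlier tight regret bound for the model of [1] with an unknown network.

That oscillation requires many states goes back to Dmitriev and Dynkin [12]. Our cyclic networks are a quantitative version of Mathieu's centered chains, and Lemma 2(a) is his sector condition [13, Lemma 2.12]. We extend that argument to arbitrary chains by fixing a small set of states. Related results bound hitting-time probabilities [14] and compress reversible chains [15].

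We convert forecasts into recommendations by inverse gap weighting [16], in the reweighted-design form of [17, 18]. The stability argument for simultaneous ratings follows an idea of Levy et al. [19] for delayed feedback. The subspace update in Sec. 6 is the online PCA rule of Karnin and Liberty [20]. Our exploration on the ball, and our single-user lower bound, adapt arguments for static linear bandits [21, 22].

## 3 Problem Formulation

Throughout, $n,T\ge2$. The notation $\tilde O$ hides a fixed power of $\log(ndT)$, and $c,C>0$ denote absolute constants. Unmarked norms are Euclidean for vectors and operator norms for matrices. We fix
$$L=\lceil14\log_2(ndT)\rceil,\qquad \eta=(ndT)^{-10},\qquad \mu=\max\{1,\sqrt{n/d}\}.$$

### 3.1 Recommendations

The catalog $\mathcal B$ is a compact subset of the unit ball $\mathbb B\subset\mathbb R^d$. In round $t\in[T]$, the recommender simultaneously chooses an item $v_i(t)\in\mathcal B$ for every user $i\in[n]$. It then observes
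$$r_i(t)=\langle u_i(t),v_i(t)\rangle+\varepsilon_i(t).$$
The noise variables are independent, centered and 1-sub-Gaussian.

### 3.2 User interest evolution

Let $U(t)$ have rows $u_i(t)$, and let $U^0$ have the inherent profiles $u_i^0\in\mathbb B$ as rows. Let $P$ be a stochastic matrix, $\alpha\in(0,1]$ and $\beta=1-\alpha$. As in [1],
$$U(0)=\alpha U^0,\qquad U(t)=\alpha U^0+\beta PU(t-1).$$

For $m\ge2$, call $P$ **$m$-cyclic** if there is a probability vector $\nu$ with $\min_i\nu_i\ge(nT)^{-4}$ such that the flow $(\nu_iP_{ij})$ is a nonnegative combination of simple directed cycles of length at most $m$. Loops are allowed. The random walk on an undirected graph is 2-cyclic. Let $\mathcal P_m$ be the set of $m$-cyclic matrices, and $\mathcal P_\infty$ the set of all stochastic matrices.

### 3.3 Bandit setting

Unless stated otherwise, the recommender knows none of $P,\alpha,U^0$. Its regret is
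$$R(T)=\mathbb E\sum_{t=1}^T\sum_{i=1}^n\max_{v\in\mathcal B}\langle u_i(t),v-v_i(t)\rangle .$$

**Theorem 1.** *Let $m\in\{2,3,\dots,\infty\}$ and $\mu_m=\min\{m,\mu\}$. For every catalog and horizon, some policy satisfies*
$$R(T)=\tilde O\big(nd\sqrt{\mu_mT}\big)\quad\text{for all }P\in\mathcal P_m,\ \alpha,\ U^0 .$$
*Conversely, suppose that $\mathcal B\supseteq\{\pm d^{-1/2}\}^d$, the noise is standard Gaussian, and $T\ge C(n+d)^3$. Then every policy has $R(T)\ge c\,nd\sqrt{\mu_mT}$ on some instance with an ergodic $P\in\mathcal P_m$.*

This combines Theorems 2, 3 and 5 below. The case $m=\infty$ gives the rate in the abstract.

### 3.4 Relationship to linear bandits

We show that, modulo a small subspace of $\mathbb R^n$, the profiles are nearly piecewise polynomial in time. We first pass to continuous time. Set
$$G=I-\beta P,\qquad F=\alpha G^{-1}U^0,\qquad X(t)=F-e^{-(t+1)G}F.$$
The matrix $\alpha G^{-1}$ is stochastic, so the rows of $F$ lie in $\mathbb B$.

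**Lemma 1.** *The rows of $X(t)$ satisfy $\|x_i(t)\|\le1$, $\|x_i'(t)\|\le1/(t+1)$, and $\sum_{t\ge0}\|u_i(t)-x_i(t)\|^2\le1$.*

*Proof.* We have $X(t)=\alpha\int_0^{t+1}e^{-sG}U^0ds$, and $e^{-sG}$ is nonnegative with row sums $e^{-\alpha s}$. This gives the first two claims.

Put $W=\beta P$ and $k=t+1$. Then $U(t)=F-W^kF$ and $X(t)=F-\mathbb E\,W^NF$, where $N$ is Poisson with mean $k$. The rows of $W^jF-W^{j+1}F=\alpha W^jU^0$ have norm at most $\beta^j-\beta^{j+1}$. With $y=1-\beta^2$, it follows that
$$\|u_i(t)-x_i(t)\|^2\le\mathbb E(\beta^N-\beta^k)^2=e^{-yk}-2\beta^ke^{-\alpha k}+\beta^{2k}\le e^{-yk}-(1-y)^k.$$
The sum over $k$ is $(1-e^{-y})^{-1}-y^{-1}\le1$. ∎

Call a positive probability vector $\nu$ *admissible* if $\nu^\top G\ge0$. The vector of an $m$-cyclic matrix is stationary, hence admissible. For every $P$, the PageRank vector $\nu^\top=\frac\alpha n\mathbf 1^\top G^{-1}$ is admissible and has entries at least $\alpha/n$.

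If $\alpha<T^{-2}$, all profiles have norm at most $2/T$, and every policy has regret at most $4n$. **In the upper bounds we therefore assume $\alpha\ge T^{-2}$.** The PageRank entries are then at least $(nT)^{-4}$.

Write $\langle x,y\rangle_\nu=\sum_i\nu_ix_iy_i$, $\mathcal E(x,y)=\langle Gx,y\rangle_\nu$ and $\mathcal E(x)=\mathcal E(x,x)$. We say that $\mathsf S(m,k)$ holds if there is a subspace $\mathcal Y$ of codimension at most $k$ such that
$$|\mathcal E(x,y)|\le2m\sqrt{\mathcal E(x)\mathcal E(y)}\qquad(x\in\mathbb R^n,\ y\in\mathcal Y).$$

**Lemma 2.** *For admissible $\nu$, we have $\mathcal E(x)\ge\frac\alpha2\|x\|_\nu^2$ and $\|G\|_\nu\le2$. Moreover:*

*(a) An $m$-cyclic matrix satisfies $\mathsf S(m,0)$ with its own $\nu$.*

*(b) For every $P$, admissible $\nu$ and integer $m\ge1$, $\mathsf S(m,k)$ holds with $k\le6n\ln n/m$. If $m>n$, it holds with $k=0$.*

*Proof.* Jensen's inequality and $\beta\nu^\top P\le\nu^\top$ give $\|\beta P\|_\nu\le1$, so $\|G\|_\nu\le2$.

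Add a vertex $0$, with $x_0=y_0=0$, and define
$$c_{ij}=\beta\nu_iP_{ij},\qquad c_{i0}=\alpha\nu_i,\qquad c_{0j}=(\nu^\top G)_j .$$
This is a nonnegative circulation, and $\mathcal E(x,y)=\sum_{i,j}c_{ij}y_i(x_i-x_j)$. Hence $\mathcal E(x)=\frac12\sum c_{ij}(x_i-x_j)^2\ge\frac\alpha2\|x\|_\nu^2$.

Decompose $c$ into simple cycles $\Gamma$ with weights $w_\Gamma$. Let $D_\Gamma(x)=\sum_{(i,j)\in\Gamma}(x_i-x_j)^2$, so that $\sum w_\Gamma D_\Gamma(x)=2\mathcal E(x)$. Suppose that, from every vertex of $\Gamma$, a zero of $y$ is reached within $m-1$ steps along $\Gamma$. Cauchy–Schwarz along these steps gives $\sum_{i\in\Gamma}y_i^2\le m^2D_\Gamma(y)$. Therefore
$$\Big|\sum_{(i,j)\in\Gamma}y_i(x_i-x_j)\Big|\le m\sqrt{D_\Gamma(x)D_\Gamma(y)}.\tag{1}$$
The left side is unchanged by adding a constant to $y$. So (1) holds for every $y$ when $|\Gamma|\le m$. If (1) holds for all cycles, summing and applying Cauchy–Schwarz gives the required inequality.

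For (a), use the given cycles together with the 2-cycles through $0$.

For (b), choose a decomposition with at most $n^2+2n$ cycles, by deleting an edge with each cycle. If $m>n$, all cycles have length at most $m$. Otherwise, the longer cycles contain at most $n(n^2+2n)\le n^4$ runs of $m$ consecutive nonzero vertices. A sample of $\lfloor4n\ln n/m\rfloor+1\le6n\ln n/m$ independent uniform users misses a given run with probability less than $n^{-4}$. Some sample therefore meets every run. Let $\mathcal Y$ consist of the vectors vanishing on that sample. ∎

**Lemma 3.** *Suppose $\mathsf S(m,k)$ holds for an admissible $\nu$ with $\min_i\nu_i\ge(nT)^{-4}$. For every $t_0>0$ there is a subspace $\mathcal V\subseteq\mathbb R^n$ of dimension at most $2kL$ with the following property. On every interval in $[t_0,\infty)$ of length at most $t_0/(1400m)$,*
$$e^{-tG}F=p(t)+Z(t)+E(t),$$
*where $p$ is a matrix polynomial of degree less than $L$, the columns of $Z(t)$ lie in $\mathcal V$, and $\|E(t)\|_F\le\eta$. The same holds for $X(t)$.*

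*Proof.* Norms are those of $L^2(\nu)$ until the last paragraph. Since $\frac d{dt}\|e^{-tG}x\|^2=-2\mathcal E(e^{-tG}x)$, the semigroup is contractive and
$$\int_0^\infty\mathcal E(e^{-tG}x)\,dt\le\|x\|^2/2.$$
Put $\theta=t_0/L$, $s=64m/\theta$, $J=s(sI+G)^{-1}$ and $H=I-J=GJ/s$. As $\langle Hx,Jx\rangle=\mathcal E(Jx)/s\ge0$, we have $\|Jx\|^2+\|Hx\|^2\le\|x\|^2$.

*Step 1: at most $2k$ singular values of $He^{-\theta G}$ exceed $1/8$.* Let $\mathcal X$ be any subspace of dimension $2k+1$. The nonnegative quadratic forms
$$q_t(x)=\mathcal E(Je^{-tG}x)+\mathcal E(He^{-tG}x)$$
satisfy $\int_0^\theta q_t(x)dt\le\|x\|^2/2$. Hence, for some $t\le\theta$, the trace of $q_t$ on $\mathcal X$ is at most $(2k+1)/(2\theta)$.

The subspace $\{x\in\mathcal X:He^{-tG}x\in\mathcal Y\}$ has dimension at least $k+1$. It therefore contains a unit vector $x$ with $q_t(x)\le1/\theta$. For $z=e^{-tG}x$,
$$\|He^{-\theta G}x\|^2\le\|Hz\|^2=\frac{\mathcal E(Jz,Hz)}s\le\frac ms\,q_t(x)\le\frac1{64}.$$
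The min–max principle proves the claim.

*Step 2: separating frequencies.* Write $He^{-\theta G}=R+N$, with $\operatorname{rank}R\le2k$ and $\|N\|\le1/8$. By telescoping, $(He^{-\theta G})^L-N^L$ has rank at most $2kL$. Let $\mathcal V$ be its range.

Expanding $I=(J+H)^{2L-1}$ gives $I=J^LQ_1+H^LQ_2$, where $Q_1,Q_2$ commute with $G$ and have norm at most $4^L$. For a column $f$ of $F$ and $t\ge t_0$,
$$e^{-tG}f=J^LQ_1e^{-tG}f+(He^{-\theta G})^LQ_2e^{-(t-t_0)G}f .$$
Since $\|f\|\le1$, the second term is within $2^{-L}$ of $\mathcal V$. Since $GJ=sH$, the $L$-th derivative of the first term has norm at most $(4s)^L$. Its Taylor remainder on the interval is at most
$$\Big(\frac{4es\,t_0}{1400mL}\Big)^L=\Big(\frac{256e}{1400}\Big)^L\le2^{-L}.$$

In Frobenius norm, the total error is at most $\sqrt d\,(nT)^22^{1-L}\le\eta$. For $X$, shift time by one and absorb $F$ into $p$. ∎

When $k=0$, each user thus faces a nearly linear bandit with known features. When $k>0$, the subspace $\mathcal V$ must also be learned.

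## 4 LocalLS Algorithm

### 4.1 Algorithm overview

We use the following rule $\mathrm{IGW}(\hat u,\gamma)$, from [17, 18], to turn a forecast $\hat u$ into a random item. Let $\hat v$ maximize $\langle\hat u,v\rangle$ over $\mathcal B$, and put
$$\Delta(v)=\langle\hat u,\hat v-v\rangle,\qquad\bar v=v/\sqrt{1+\gamma\Delta(v)/d}.$$
Choose a finitely supported distribution $q$ on $\mathcal B$ such that
$$\max_{v\in\mathcal B}\langle e,\bar v\rangle^2\le2d\;\mathbb E_{v\sim q}\langle e,\bar v\rangle^2\qquad\text{for all }e\in\mathbb R^d.\tag{2}$$
The Kiefer–Wolfowitz theorem provides one even with $d$ in place of $2d$ [22, Ch. 21]. Play $v$ with probability $q(v)/(2+2\gamma\Delta(v)/d)$, and give the remaining probability to $\hat v$.

**Lemma 4.** *For all $u,u'\in\mathbb R^d$ and $v^*\in\mathcal B$, an item $v\sim\mathrm{IGW}(\hat u,\gamma)$ satisfies*
$$\mathbb E\langle u,v^*-v\rangle\le2d/\gamma+2\gamma\,\mathbb E\langle u-u',v\rangle^2+2\|u'-\hat u\|.$$

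*Proof.* Let $e=u-u'$ and $s^2=\mathbb E\langle e,v\rangle^2\ge\frac12\mathbb E_q\langle e,\bar v\rangle^2$. The left side is at most
$$\mathbb E\Delta(v)-\Delta(v^*)+\langle e,v^*\rangle+s+2\|u'-\hat u\|.$$
We have $\mathbb E\Delta(v)\le d/(2\gamma)$ and $s\le\gamma s^2+1/(4\gamma)$. Finally, (2) gives
$$\langle e,v^*\rangle\le2s\sqrt{d+\gamma\Delta(v^*)}\le\gamma s^2+d/\gamma+\Delta(v^*).\qquad∎$$

Split each block $[2^j,2^{j+1})$ into $1400m$ equal intervals. Let $\mathcal H$ be the space of functions $[T]\to\mathbb R^d$ that agree with a polynomial of degree less than $L$ on each interval. Let $\mathcal K=\{f\in\mathcal H:\max_t\|f(t)\|\le1\}$.

> **Algorithm 1: LocalLS$(m)$.** In round $t$, for each user $i$, compute
> $$f_t=\arg\min_{f\in\mathcal K}\ \sum_{s<t}\big(\langle f(s),v_i(s)\rangle-r_i(s)\big)^2+\frac1T\sum_{s\le T}\|f(s)\|^2 .$$
> Recommend $v_i(t)\sim\mathrm{IGW}(f_t(t),\sqrt{T/m})$.

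### 4.2 Regret

**Theorem 2.** *For every $P\in\mathcal P_m$, LocalLS$(m)$ has regret $\tilde O(d\sqrt{mT})$ for each user. With $m=n+1$, this holds for every stochastic $P$.*

Appendix A contains the proof.

### 4.3 Efficient solver

The estimate solves a convex program of polynomial size. By the last term of Lemma 4, inverse-polynomial accuracy suffices. For a finite catalog, the Frank–Wolfe method finds a design satisfying (2) in polynomial time [22, Ch. 21].

For $\mathcal B=\mathbb B$, take $\hat v$ of unit norm and $q$ uniform on an orthonormal basis containing it. With $a=\gamma\|\hat u\|/d$ and $x=\langle v,\hat v\rangle$, condition (2) follows from $1+a(1-x^2)\le2(1+a(1-x))$.

## 5 PooledEW Algorithm

### 5.1 Algorithm overview

On general networks, the bound of Theorem 2 is too large. We instead learn the subspace of Lemma 3, sharing the cost among $g=\min\{n,d\}$ users.

**Lemma 5.** *There is a finite set $\mathcal F$ of arrays $(f_i(t))_{i\in[g],t\in[T]}$ in $\mathbb B$, depending only on $n,d,T$, with $\ln|\mathcal F|=\tilde O(gd\mu)$ and the following property. For every instance and any $g$ users, some $f\in\mathcal F$ satisfies $\sum_t\|f_i(t)-u_i(t)\|^2\le6$ for each of them.*

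> **Algorithm 2: PooledEW.** Split the users arbitrarily into $\lceil n/g\rceil$ groups of size at most $g$. Put $S=\ln|\mathcal F|+2g$ and $\gamma=\sqrt{gdT/S}$. In each round and group:
> 1. Weight $f\in\mathcal F$ proportionally to $\exp(-\frac14\times\text{its squared error on the group's past ratings})$.
> 2. Let $\hat u_i(t)$ be the weighted mean of $f_i(t)$.
> 3. Independently recommend $v_i(t)\sim\mathrm{IGW}(\hat u_i(t),\gamma)$.

### 5.2 Regret

**Theorem 3.** *For every catalog and every stochastic $P$, PooledEW satisfies*
$$R(T)=\tilde O(nd\sqrt{\mu T})=\tilde O\big((nd+n^{5/4}d^{3/4})\sqrt T\big).$$

Appendix B proves the lemma and the theorem. This algorithm enumerates $\mathcal F$, so it does not run in polynomial time.

## 6 MultiScale Algorithm

In this section $\mathcal B=\mathbb B$, $d\ge2$, and $\alpha$ is known. We also assume that the users are **aligned**: some unknown item $e\in\mathbb B$ has $\langle u_i^0,e\rangle\ge1/2$ for all $i$. With $a_t=1-\beta^{t+1}$, this gives $a_t/2\le\|u_i(t)\|\le a_t$. The network remains arbitrary and unknown.

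### 6.1 Algorithm overview

By Lemmas 2 and 3, the variation of the profiles over windows of length $h$, near time $\tau$, essentially lies in a subspace of dimension $\tilde O(nh/\tau)$. We track such subspaces at every scale.

The routine $\mathrm{Denoise}(\lambda)$ receives matrices $Y_1,Y_2,\dots\in\mathbb R^{n\times d}$ and maintains an orthogonal projector $\Pi$, initially zero. Write $Y_{\le b}=[Y_1\cdots Y_b]$. On receiving $Y_b$, while $\|(I-\Pi)Y_{\le b}\|>4\lambda$, it adds a top left singular vector of that matrix to the range of $\Pi$. It then outputs $\Pi_bY_b$, where $\Pi_b$ is the current projector.

**Lemma 6.** *Let $Y_b=Z_b+N_b$. Suppose the concatenated matrices satisfy $\operatorname{rank}Z\le r$, $\|Z\|\le A\lambda$ and $\|N\|\le\lambda$, where $A\ge1$. Then*
$$\sum_b\|\Pi_bY_b-Z_b\|_F^2\le27\lambda^2r\ln(1+A^2).$$

*Proof.* On the column space of $Z$, consider the form $Q(x)=\|x\|^2/A^2+\|(I-\Pi)x\|^2$. Suppose an update uses the singular relation $(I-\Pi)Y_{\le b}\,y=sw$, with $s>4\lambda$. Then $x=Z_{\le b}\,y/s$ satisfies $\|x\|\le A/4$ and $\|(I-\Pi)x-w\|\le1/4$. The update thus lowers $Q(x)$ from at least $9/16$ to at most $2/16$.

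The form increases nowhere, so each update multiplies its determinant by at most $2/9$. Overall, the determinant can fall by a factor of at most $(1+A^2)^r$. Hence there are at most $r\ln(1+A^2)$ updates. The projectors are nested, so
$$\sum_b\|\Pi_bN_b\|_F^2\le\lambda^2r\ln(1+A^2).$$

Next let $S_b=\lambda^2I+Z_{\le b}Z_{\le b}^\top$. Since $\|(I-\Pi_b)Z_{\le b}\|\le5\lambda$, we have $\|(I-\Pi_b)S_b^{1/2}\|^2\le26\lambda^2$. Therefore
$$\|(I-\Pi_b)Z_b\|_F^2\le26\lambda^2\operatorname{tr}\big(S_b^{-1}(S_b-S_{b-1})\big)\le26\lambda^2\ln\frac{\det S_b}{\det S_{b-1}}.$$
These terms sum to at most $26\lambda^2r\ln(1+A^2)$. The two error components are orthogonal, which proves the claim. ∎

The lemma is deterministic, so it applies to adaptively collected ratings.

For $h\ge4L^2$, let $\kappa_h\in\mathbb R^h$ be the least-norm vector with $\sum_{j=1}^h\kappa_h(j)p(j)=p(0)$ for all polynomials $p$ of degree less than $L$. The filter $K_hY(t)=\sum_j\kappa_h(j)Y(t-j)$ uses only the past and reproduces such polynomials. Put
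$$\xi_t^2=\min\{1/2,\ d\sqrt{\mu/T}/a_t\}.$$

> **Algorithm 3: MultiScale.** Work in epochs $[\tau,2\tau)$, for $\tau=1,2,4,\dots$. Let $h_0$ and $h_1$ be the smallest and largest powers of two in $[4L^2,\ \tau/(2800\mu)]$. If there are none, use $\hat U(t)=0$ in place of step 1.
> 1. Forecast
> $$\hat U(t)=K_{h_1}Y(t)+\sum_{h=h_0,2h_0,\dots,h_1/2}\mathrm{Denoise}\big[(K_h-K_{2h})Y(t)\big].$$
> Each epoch, scale $h$ and residue $t\bmod h$ has its own copy of Denoise. Its threshold is $\lambda_h^2=C\sigma^2L^3(n+d\tau/h)/h$, where $\sigma^2=L^2d/\xi_{2\tau}^2$.
> 2. For each user, let $\hat v=\hat u_i(t)/\|\hat u_i(t)\|$, or any unit vector if $\hat u_i(t)=0$. Draw $z$ with independent uniform coordinates $\pm(d-1)^{-1/2}$ in an orthonormal basis of $\hat v^\perp$. Recommend $\sqrt{1-\xi_t^2}\,\hat v+\xi_tz$.
> 3. Let $\bar r$ be the rating clipped to $[-L,L]$. Set row $i$ of $Y(t)$ to $\bar r\,\big(\hat v/\sqrt{1-\xi_t^2}+(d-1)z/\xi_t\big)$.

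### 6.2 Regret

**Theorem 4.** *For aligned users and every stochastic $P$, MultiScale has regret $\tilde O\big((nd+n^{5/4}d^{3/4})\sqrt T\big)$.*

Appendix C contains the proof.

### 6.3 Efficient solver

There are $O(T)$ copies of Denoise, and each makes at most $n$ updates. The algorithm therefore needs only polynomially many least-squares solutions and singular value decompositions, all of polynomial size.

## 7 Lower Bounds

**Theorem 5.** *Let $m\in\{2,\dots,\infty\}$, and let the noise be standard Gaussian. In each of the following cases, every policy has $R(T)\ge c\,nd\sqrt{\mu_mT}$ on some instance with an ergodic $P\in\mathcal P_m$, even if it is told $\alpha$.*

*(a) $\mathcal B\supseteq\{\pm d^{-1/2}\}^d$ and $T\ge C(n+d)^3$.*

*(b) $\mathcal B=\mathbb B$, $d\ge2$, $T\ge C(n+d)^4$, and the users are required to be aligned.*

Appendix D contains the proof. When $\mu_m$ exceeds a constant, the hard instances have $\alpha=1/T$, so that influence acts throughout the horizon. They also share the same inherent profiles, so all of their difficulty comes from the network.

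## 8 Conclusions

The cost of an unknown influence network is governed by the length of its cycles, and is at most $\max\{1,n/d\}^{1/4}$ up to logarithms. Two questions remain open. The first is whether the optimal rate can be attained in polynomial time for long cycles and arbitrary catalogs. The second is the minimax rate at horizons shorter than those of Theorem 5. We have not optimized constants or logarithms, and report no experiments.

## A Proof of Theorem 2

Fix a user and drop her index. In both cases of the theorem, Lemma 2 gives $\mathsf S(m,0)$. Lemma 3 then gives a function in $\mathcal H$ within $\eta$ of $x(t)$ for all $t\in[T]$. Divide it by $1+\eta$. By Lemma 1, the result is an $f^*\in\mathcal K$ with $\sum_t\|f^*(t)-u(t)\|^2\le3$.

We now use the standard follow-the-leader argument. Give $\mathcal H$ the inner product $\sum_t\langle f(t),f'(t)\rangle$. Let $\phi_t$ represent the functional $f\mapsto\langle f(t),v(t)\rangle$, so that $\|\phi_t\|\le1$. Put
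$$V_t=I/T+\sum_{s\le t}\phi_s\phi_s^\top,\qquad g_t=\langle f_t(t),v(t)\rangle-r(t).$$
Let $\Phi_t$ be the objective after $t$ ratings. For $f\in\mathcal K$ and $h=f-f_t$, the optimality of $f_t$ gives
$$\Phi_t(f)\ge\Phi_{t-1}(f_t)+\|h\|_{V_{t-1}}^2+(g_t+\langle\phi_t,h\rangle)^2\ge\Phi_{t-1}(f_t)+g_t^2-g_t^2\|\phi_t\|_{V_t^{-1}}^2 .$$
Taking $f=f_{t+1}$ and summing,
$$\sum_tg_t^2\le\Phi_T(f^*)+\sum_tg_t^2\|\phi_t\|_{V_t^{-1}}^2 .$$
Given the past and $v(t)$, the mean of $g_t^2$ is at most 5. Also $\sum_t\|\phi_t\|^2_{V_t^{-1}}\le\ln\det(TV_T)\le\dim\mathcal H\cdot\ln(1+T^2)$. Taking expectations and cancelling the noise variances,
$$\mathbb E\sum_t\langle f_t(t)-u(t),v(t)\rangle^2\le4+5\dim\mathcal H\cdot\ln(1+T^2)=\tilde O(md).$$
Lemma 4, with $u'=f_t(t)$ and $\gamma=\sqrt{T/m}$, bounds the regret by $2dT/\gamma+\tilde O(\gamma md)=\tilde O(d\sqrt{mT})$. ∎

## B Proof of Theorem 3

### B.1 Proof of Lemma 5

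*One subspace for all times.* Use the PageRank vector, and Lemma 2(b) with $m=\lceil\mu\rceil$. Then $k=\tilde O(n/\mu)=\tilde O(d\mu)$. For $t\le\eta/\sqrt n$, we have $\|e^{-tG}F-F\|_F\le\eta$.

Cover the rest of $[0,T+1]$ by $O(L)$ blocks $[t_0,2t_0]$, and split each into $1400m$ equal intervals. Apply Lemma 3. Let $\mathcal V$ be the span of its subspaces, the columns of all its polynomial coefficients, and the columns of $F$. Every column of $e^{-tG}F$ then stays within $\eta$ of $\mathcal V$ on $[0,T+1]$. Moreover $\dim\mathcal V\le\rho$, for a number $\rho\le n$ that depends only on $n,d,T$ and satisfies $\rho=\tilde O(d\mu)$.

*Reduced dynamics.* Let $\Pi$ be the $\nu$-orthogonal projector onto $\mathcal V$, and let $K=\Pi G|_{\mathcal V}$. By Lemma 2, $\|K\|_\nu\le2$ and $\|e^{-tK}\|_\nu\le e^{-\alpha t/2}$. For a column $f$ of $F$, the error $y(t)=\Pi e^{-tG}f-e^{-tK}\Pi f$ satisfies
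$$y'=-Ky-\Pi G(I-\Pi)e^{-tG}f,\qquad y(0)=0.$$
Thus $\|y(t)\|_\nu\le2t\eta$. For $t\le T+1$, each row of $e^{-tK}\Pi F$ is therefore within $\sqrt d\,(nT)^2(2T+3)\eta\le1/T$ of the corresponding row of $e^{-tG}F$.

*Fewer parameters.* We put the reduced system in the classical input-normal form. Restrict $K$ to the smallest invariant subspace containing the columns of $\Pi F$. In a $\nu$-orthonormal basis of it, write $e^{-tK}\Pi F=C_0e^{-tK_0}D_0$. The matrix
$$\Gamma=\int_0^\infty e^{-tK_0}D_0D_0^\top e^{-tK_0^\top}dt$$
is positive definite by minimality. It satisfies $\|\Gamma\|\le d/\alpha$ and $K_0\Gamma+\Gamma K_0^\top=D_0D_0^\top$.

Put $C_1=C_0\Gamma^{1/2}$, $D=\Gamma^{-1/2}D_0$ and $K_1=\Gamma^{-1/2}K_0\Gamma^{1/2}$. Then $K_1=\frac12DD^\top+\Omega$ with $\Omega$ skew-symmetric. An orthogonal change of basis makes $\Omega$ tridiagonal. After padding with zeros to order $\rho$, we find that $X(t)$ is within $1/T$, row by row, of
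$$F-C_1\exp\!\big(-(t+1)(\tfrac12DD^\top+\Omega)\big)D.\tag{3}$$

All parameters in (3) are bounded by $(ndT)^3$. Indeed, row $i$ of $C_0$ has norm at most $\nu_i^{-1/2}$, while
$$\|D\|_F^2=2\operatorname{tr}K_0\le4n,\qquad\|\Omega\|_F^2=\|\tfrac12DD^\top\|_F^2-\operatorname{tr}K_0^2\le4n^2+4n.$$
Any $g$ rows of (3) involve at most $gd+g\rho+\rho d+\rho$ parameters. This is $\tilde O(gd\mu)$, because either $g=d$, or $g=n\ge\rho$.

*Discretization.* For matrices with positive semidefinite symmetric parts, the exponentials $e^{-tK}$ are contractions and $\|e^{-tK}-e^{-tK'}\|\le t\|K-K'\|$. Hence (3) is Lipschitz in its parameters, with a constant polynomial in $ndT$. A grid of mesh $(ndT)^{-C}$ adds error at most $1/T$ per row.

Let $\mathcal F$ consist of the resulting arrays, with each row projected onto $\mathbb B$. By Lemma 1, some member has squared error at most $2+2T(2/T)^2\le6$ for each user. ∎

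### B.2 The regret

Fix a group. For the analysis, reveal its recommendations and ratings one user at a time, updating the weights after each. Let $w_{t,i}$ be the normalized weights just before step $(t,i)$, and let $u_i'(t)$ be the corresponding mean of $f_i(t)$. Given the preceding steps, $v_i(t)$ still has law $\mathrm{IGW}(\hat u_i(t),\gamma)$.

At this step, put $a_f=\langle f_i(t)-u_i(t),v_i(t)\rangle\in[-2,2]$. Up to normalization, the weight of $f$ is multiplied by $\Lambda_f=\exp(-a_f^2/4+a_f\varepsilon_i(t)/2)$. Averaging over the noise,
$$\mathbb E\Lambda_f\le e^{-a_f^2/8}\le1-a_f^2/11,\qquad\mathbb E\Lambda_f^2\le1 .$$
Let $z_{t,i}=\mathbb E[-\ln\sum_fw_{t,i}(f)\Lambda_f]$. The inequality $-\ln x\ge1-x$ and Jensen's inequality give the first bound below. Telescoping and comparing with the array from Lemma 5 give the second:
$$z_{t,i}\ge\tfrac1{11}\mathbb E\langle u_i'(t)-u_i(t),v_i(t)\rangle^2,\qquad\sum_{t,i}z_{t,i}\le S.\tag{4}$$

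It remains to compare $u_i'(t)$ with $\hat u_i(t)$. Let $w=w_{t,1}$, let $\bar\Lambda_f$ be the product of the factors of round $t$ before user $i$, and let $Z=\sum_fw(f)\bar\Lambda_f$. Then
$$\|u_i'(t)-\hat u_i(t)\|\le\|w_{t,i}-w\|_1\le|1-Z|+\sum_fw(f)|\bar\Lambda_f-1|\le2\sum_fw(f)|\bar\Lambda_f-1|.$$
Given the earlier rounds, $\mathbb E\bar\Lambda_f^2\le1$. Hence
$$\mathbb E\|u_i'(t)-\hat u_i(t)\|^2\le8\,\mathbb E(1-Z)\le8\,\mathbb E[-\ln Z]\le8\sum_jz_{t,j}.$$
By Lemma 4, (4) and Cauchy–Schwarz, the group's regret is at most
$$2gdT/\gamma+22\gamma S+2g\sqrt{8TS}.$$
Since $g\le d$, this is $O(\sqrt{gdTS})=\tilde O(gd\sqrt{\mu T})$. There are at most $2n/g$ groups. ∎

## C Proof of Theorem 4

*Filters.* Let $p$ have degree less than $L$, and let $M=\max_{[0,h]}|p|$. Markov's inequality for polynomials gives $|p'|\le2L^2M/h$ on $[0,h]$. Thus $|p|\ge M/2$ on a subinterval of length $h/(4L^2)\ge1$, which contains at least $h/(8L^2)$ positive integers. So $p(0)^2\le(32L^2/h)\sum_{j=1}^hp(j)^2$. By duality,
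$$\|\kappa_h\|_2^2\le32L^2/h,\qquad\|\kappa_h\|_1\le6L.\tag{5}$$

*Observations.* Without clipping, row $i$ of $Y(t)$ would have conditional mean $u_i(t)$. Clipping changes this mean by at most $(4d/\xi_t)e^{-(L-1)^2/2}\le\eta$. For a unit vector $y$, the variable $(d-1)\langle z,y\rangle$ is sub-Gaussian with variance proxy $d$.

Together with Lemma 1, this gives $Y=X+B+W$, where $\sum_t\|B(t)\|_F^2\le3n$. The rows of the matrices $W(t)$ form a martingale difference sequence. Since $\xi_t$ is nonincreasing, for $t<2\tau$ they are conditionally sub-Gaussian vectors with variance proxy $O(\sigma^2)$.

*One scale.* Fix an epoch, a scale $h<h_1$ and a residue modulo $h$. Let $t_b$ be the corresponding times. Apply Lemmas 2(b) and 3 with the PageRank vector, $t_0=\tau/2$ and $m=\lfloor\tau/(5600h)\rfloor\ge1$.

The filter $K_h-K_{2h}$ annihilates polynomials of degree less than $L$. Hence $(K_h-K_{2h})X(t_b)$ is within $12L\eta$, in Frobenius norm, of a matrix $Z_b$ whose columns lie in a common subspace of dimension $r=\tilde O(nh/\tau)$.

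Let $N_b=(K_h-K_{2h})Y(t_b)-Z_b$. The concatenation $N$ has $n$ rows and at most $d\tau/h$ columns, and each observation enters at most two of its blocks. By (5), the part of $N$ due to $B$ has squared Frobenius norm $O(nL^2/h)$. For fixed unit vectors $x,y$, the part of $x^\top Ny$ due to $W$ is sub-Gaussian with variance proxy $O(\sigma^2L^2/h)$. The approximation errors contribute at most $12L\eta\sqrt T$.

A union bound over $1/4$-nets, with at most $9^{n+d\tau/h}$ pairs, now gives $\|N\|\le\lambda_h$ with probability at least $1-\eta$, provided $C$ is large. Lemma 6 applies with $A$ polynomial in $ndT$. Summing over the $h$ residues, the squared error at this scale is
$$\tilde O(h\lambda_h^2r)=\tilde O\big(\sigma^2(n^2h/\tau+nd)\big)=\tilde O(\sigma^2nd\mu),$$
since $h\le\tau/\mu$ and $n\le d\mu^2$. Over all epochs there are $O(T)$ failure events, and they contribute $O(1)$ to the regret.

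*All scales.* We have
$$X=K_{h_1}X+\sum_h(K_h-K_{2h})X+(X-K_{h_0}X).$$
By Lemma 1 and (5), the rows of the last term have norm $O(Lh_0/\tau)$. At the coarsest scale, (5) gives
$$\mathbb E\sum_t\|K_{h_1}(Y-X)(t)\|_F^2=\tilde O(\sigma^2nd\,\tau/h_1+n)=\tilde O(\sigma^2nd\mu).$$
There are $O(L)$ scales. Put $e_{it}=\|\hat u_i(t)-u_i(t)\|$. Using Lemma 1 once more, and restricting the expectation to the event of no failure, each epoch satisfies
$$\mathbb E\sum_{i,t}e_{it}^2=\tilde O\big(nd^2\mu/\xi_{2\tau}^2\big).\tag{6}$$

*Regret.* Write $u=u_i(t)$. Given the past, the regret at $(i,t)$ is at most $a_t\xi_t^2+\|u\|-\langle u,\hat v\rangle$. The terms $a_t\xi_t^2$ sum to at most $nd\sqrt{\mu T}$. Also,
$$\|u\|-\langle u,\hat v\rangle=\tfrac12\|u\|\,\big\|\hat v-u/\|u\|\big\|^2\le\min\{2e_{it},\ 4e_{it}^2/a_t\}.$$
If $\xi_{2\tau}^2=1/2$, use the first bound, (6) and Cauchy–Schwarz. Otherwise, use the second bound, (6) and $a_{2\tau}\le2a_\tau$. In both cases the epoch costs $\tilde O(nd\sqrt{\mu T})$.

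The epochs without a valid scale cover $\min\{T,\tilde O(\mu)\}$ rounds, so they cost $\tilde O(n\sqrt{\mu T})$. Summing over the $O(\log T)$ epochs completes the proof. ∎

## D Proof of Theorem 5

Put $d'=d$ in case (a), and $d'=d-1$ in case (b). In case (b), every inherent profile will have last coordinate $1/2$. The users are then aligned, and every $u_i(t)$ has last coordinate $b_t=(1-\beta^{t+1})/2$.

### D.1 One user

Let $\psi_k(t)=\omega_t\chi_k(t)$ for $k\in[M]$, where $0\le\omega_t\le1$. Assume that, for an absolute constant $K\ge1$ and all $y\in\mathbb R^M$,
$$|\chi_k(t)|\le K,\qquad\sum_t\Big(\sum_ky_k\chi_k(t)\Big)^2\le K^2T\|y\|^2,\qquad\sum_t\psi_k(t)^2\ge T/K^2.\tag{7}$$
In case (b), also assume $b_t\ge\omega_t^2/4$. Set
$$\delta=\frac{\sqrt{d/T}}{4K^5}\ \text{ in case (a)},\qquad\delta^2=\frac1{8K^2\sqrt{2MT}}\ \text{ in case (b)}.$$

**Lemma 7.** *Suppose the first $d'$ coordinates of a user's profile are $w_l(t)=\delta\sum_k\sigma_{lk}\psi_k(t)$, where the $\sigma_{lk}$ are independent uniform signs that affect no other user's profile. Under any policy, her regret averaged over $\sigma$ is at least $c\,d\sqrt{MT}$.*

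*Proof.* Let $v'(t)$ be the first $d'$ coordinates of her item. Put $Q=\mathbb E\sum_t\omega_t^2\|v'(t)\|^2$ and $Z_{lk}=\sum_t\psi_k(t)v_l(t)$. The dual of the second inequality in (7) gives $\mathbb E\|Z\|_F^2\le K^2TQ$.

Let $\bar\sigma$ be the posterior mean of $\sigma$ given the whole history. Fix all unknowns except $\sigma_{lk}$, and let $p_\pm$ be the two resulting densities of the history. The conditional posterior mean of $\sigma_{lk}$ has second moment
$$\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2,$$
which is at most the KL divergence in either direction. Jensen's inequality and the chain rule for KL then give
$$\mathbb E\bar\sigma_{lk}^2\le2\delta^2\,\mathbb E\sum_t\psi_k(t)^2v_l(t)^2.$$
Thus $\mathbb E\|\bar\sigma\|_F^2\le2\delta^2K^2MQ$. By Cauchy–Schwarz,
$$\mathbb E\sum_t\langle w(t),v'(t)\rangle=\delta\,\mathbb E\langle\bar\sigma,Z\rangle\le K^2\delta^2\sqrt{2MT}\,Q.\tag{8}$$

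(a) The best item earns at least $\|w(t)\|_1/\sqrt d$. By Khintchine's inequality and (7), the optimal total reward has mean at least
$$\delta\sqrt{d/2}\sum_t\Big(\sum_k\psi_k(t)^2\Big)^{1/2}\ge\delta T\sqrt{dM/2}\,/K^3 .$$
Since $Q\le T$, the right side of (8) is at most half of this. The difference is at least $c\,d\sqrt{MT}$.

(b) We have $\|u\|\ge b_t+\|w\|^2/2$ and $v_d\le1-\|v'\|^2/2$. The regret in round $t$ is therefore at least
$$\|w\|^2/2+\omega_t^2\|v'\|^2/8-\langle w,v'\rangle .$$
By (8), the last two terms have a nonnegative expected sum. The first contributes at least $\delta^2d'MT/(2K^2)\ge c\,d\sqrt{MT}$. ∎

### D.2 The network

Let $q$ be the largest even integer not exceeding $\min\{m,\sqrt{n/(2d)}\}$.

If $q<128$, then $\mu_m=O(1)$. Take $\alpha=1$ and $P_{ij}=1/n$, so that $u_i(t)=u_i^0$. Apply Lemma 7 to every user, with independent signs and $M=K=\omega_t=\chi_1=1$. The profiles lie in $\mathbb B$ because $T\ge d^2$. This proves the theorem in this case.

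From now on, let $q\ge128$ and $\alpha=1/T$.

*Rings.* For each $l\in[d']$ and $k\in[q]$, create a ring of users $j\in\mathbb Z_q$, with $P_{jj}=1-p_k$ and $P_{j,j+1}=p_k$. This uses at most $n/2$ users. With $\zeta=e^{2\pi\mathrm i/q}$, the vector $(\zeta^j)_j$ has eigenvalue $\lambda_k=1-p_k+p_k\zeta$ on the ring.

Choose $p_k\in(0,1/2]$ so that $\arg\lambda_k=2\pi k/T$. This is possible because $T\ge2q^2$. The point of the chord $[1,\zeta]$ with argument $\theta\le\pi/q$ has modulus $\cos(\pi/q)/\cos(\pi/q-\theta)$. The negative logarithm of this modulus has derivative in $[0,4/q]$. Consequently,
$$z_k:=\beta\lambda_k=e^{(-c_k+2\pi\mathrm ik)/T},\qquad0\le c_k\le27,\qquad|c_k-c_{k-1}|\le8\pi/q\le1/5 .$$

Give user $j$ of ring $(l,k)$ the inherent value $T\operatorname{Im}((1-z_k)\zeta^j)/(14q)$ in coordinate $l$, and zero in the other coordinates of $[d']$. This value is at most $1/2$ in modulus, since $|1-z_k|\le7q/T$. At time $t-1$, her coordinate $l$ equals $\operatorname{Im}((1-z_k^t)\zeta^j)/(14q)$. Users $q/2$ and $0$ thus carry the signals $\pm\operatorname{Im}z_k^t/(14q)$.

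*Followers.* Every remaining user has inherent value zero in the coordinates $[d']$. She gives weights $(1\pm s_{lk})/(2d'q)$ to users $q/2$ and $0$ of ring $(l,k)$, respectively. Let $M=q/2$, draw independent signs for each follower, and set
$$s_{l,2k}=-s_{l,2k-1}=14d'q^2\delta\,\sigma_{lk}/\beta\qquad(k\in[M]).$$
The assumptions on $T$ give $|s_{lk}|\le14n\delta<1$. Her profile then has the form in Lemma 7, with
$$\psi_k(t)=\operatorname{Im}(z_{2k}^t-z_{2k-1}^t).$$

*Checking (7).* Put $\omega_t=x=t/T$. Then $b_t\ge(1-e^{-x})/2\ge x^2/4$, and
$$\chi_k(t)=\operatorname{Im}\Big(e^{4\pi\mathrm ikx}\,\frac{e^{-c_{2k}x}-e^{-(c_{2k-1}+2\pi\mathrm i)x}}x\Big)=\operatorname{Im}\Big(e^{4\pi\mathrm ikx}\sum_{r\ge1}g_{kr}x^{r-1}\Big),$$
where $|g_{kr}|\le2\cdot34^r/r!$. The functions $e^{4\pi\mathrm ikx}$ are orthogonal on $t\in[T]$, with norm $\sqrt T$. The triangle inequality over $r$ gives the first two conditions in (7), with $K=2e^{34}$.

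For the third condition,
$$e^{c_{2k}x}\psi_k(t)=\sin(4\pi kx)-e^{(c_{2k}-c_{2k-1})x}\sin(2\pi(2k-1)x).$$
The two sines are orthogonal, with norm $\sqrt{T/2}$. The right side therefore has norm at least $\sqrt T-(e^{1/5}-1)\sqrt{T/2}\ge\sqrt T/2$. So $\|\psi_k\|\ge e^{-27}\sqrt T/2$, as required.

Nobody listens to a follower, so Lemma 7 applies to each of the at least $n/2$ followers. The average regret is at least $c\,nd\sqrt{qT}$, and $q\ge\mu_m/2$.

*Ergodicity and short cycles.* Keep the ring weights. For each follower $i$ and ring user $j$, put weight $(nT)^{-3}P_{ij}$ on both $(i,j)$ and $(j,i)$. Normalize the rows to obtain $P'$.

These weights are a combination of loops, 2-cycles and $q$-cycles, and each user has at least a fraction $(nT)^{-4}$ of the total weight. Thus $P'\in\mathcal P_m$. It is irreducible and has loops, so it is ergodic.

Each row of $P'$ is within $2n(nT)^{-3}$ of the corresponding row of $P$ in $\ell_1$. By induction on $t$, every profile changes by at most $2(nT)^{-2}$. By Pinsker's inequality, the law of the history changes by at most $(nT)^{-3/2}$ in total variation. The regret therefore changes by $O(1)$, which is absorbed when $C$ is large. Some choice of the signs attains at least the average regret, and the theorem follows. ∎
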